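\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\title{On the trade-off between synchronization and stability in orthogonalization:
a square-root law in the standard rounding model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability theorems for low-synchronization block Gram-Schmidt methods hold under
a condition $\bO(\eps)\kappa^\theta\le\frac12$, and the exponent $\theta\ge1$
tends to grow as synchronization is removed. We prove that a trade-off of this
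kind is unavoidable. We count rounds, each consisting of any number of
independent matrix products, divisions, square roots, sign tests, and QR or
Cholesky factorizations with at most $s$ columns. Rounding errors are arbitrary
relative perturbations of size at most $\eps$. Suppose that an algorithm takes
$t$ rounds, that its operation count stays bounded as $\eps\to0$, and that it
factors matrices with $ps$ columns with small residual and loss of orthogonality
whenever $\bO(\eps)\kappa^\theta\le\frac12$. Then $\theta t^2\ge(p-1)/5$. The
bound also holds for matrix inversion, for randomized algorithms, and for random
rounding errors. It does not cover algorithms that exploit the exact rounding
rule of IEEE arithmetic.

For $s=1$ and $n$ columns, the bound on $t$ is sharp up to a logarithmic factor.
We derive a method with $\bO((1+\sqrt{n/\theta})\log n)$ rounds whose residual
and loss of orthogonality are $\bO(\eps)$ under the same condition. Thus, in the
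standard model and at a cost independent of the precision, backward stable QR
factorization of numerically nonsingular $n\times n$ matrices has parallel depth
$n^{1/2+o(1)}$. In exact arithmetic, depth $\bO(\log^2n)$ suffices.
\end{abstract}

\noindent\textbf{Keywords:} backward stability, Gram-Schmidt, synchronization,
parallel depth, lower bounds, loss of orthogonality.

\noindent\textbf{MSC:} 65F25, 65G50, 65Y05, 65Y20, 68Q17.

\section{Introduction}\label{sec:intro}

On a large parallel machine, the running time of an orthogonalization routine is
often set by how many times its processors must wait for one another. Much
effort has gone into rearranging block Gram-Schmidt (BGS) so that it has fewer
such \emph{synchronization points (sync points)}, and into finding out how much
stability survives. The answers have mostly come one algorithm at a time. Here
we give an answer that holds for all algorithms built from the usual kernels.

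Let $X\in\RR^{m\times n}$, $m\ge n=ps$, consist of $p$ block vectors with $s$
columns each. Computed factors $\bar Q$ and $\bar R$ are judged by the
\emph{loss of orthogonality (LOO)} $\norm{I-\bar Q^T\bar Q}$ and the residual
$\norm{X-\bar Q\bar R}/\norm X$. A typical stability theorem bounds both under a
condition
\begin{equation}\label{eq:theta}
  \bO(\eps)\,\kappa^\theta(X)\le\tfrac12,
\end{equation}
where $\eps$ is the unit roundoff. The value $\theta=1$ admits every matrix of
full numerical rank.

Carson, Lund, Ma, and Oktay \cite{CLMO} take a reorthogonalized BGS method with
four sync points per block and remove them one by one. With Householder QR
inside the blocks where the method allows it, their theorems have
$\theta=1,2,3,3$ for four, three, two, and one sync points. They remark that
they know of no BGS method that escapes a trade-off between sync points and
stability. Carson and Ma \cite{CM} later reached $\theta=2$ with one sync point
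per block and $\theta=1$ with two. All these methods pass through a number of
dependent stages proportional to $p$. If a single node can factor matrices with
$n$ columns, one reduction is enough \cite{DGHL}, but the dependent stages have
then moved inside the local factorization. This leaves the question of how many
stages a given $\theta$ requires, whatever the algorithm.

For scalar operations the question is old. Csanky's algorithm \cite{Csanky}
inverts a matrix in depth $\bO(\log^2n)$ and is very unstable. Givens QR is
stable and has depth $\bO(n)$ \cite{SK}, which is the best order for that class
of methods \cite{CR}. Newton's iteration \cite{PR} takes a number of steps
proportional to $\log\kappa$, so its depth under \eqref{eq:theta} is unbounded
as $\eps\to0$. Demmel \cite{Demmel} collected examples in which parallelism
costs stability, and Leoncini, Manzini, and Margara \cite{LMM} added evidence by
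showing that Householder and Givens QR are P-complete. Their results, like the
synchronization bounds in \cite{SCKD}, concern particular algorithms. We know of
no earlier proof that rounding errors rule out polylogarithmic depth for all
algorithms of precision-independent cost, and of no stable QR algorithm of that
kind with depth $o(n)$.

We supply both. Section~\ref{sec:model} defines a \emph{round} as any number of
independent products, scalar operations, and factorizations of at most $s$
columns. Section~\ref{sec:lower} constructs a hard input for every algorithm
with few rounds. It follows that an algorithm with $t$ rounds and an operation
count independent of $\eps$ can be stable under \eqref{eq:theta}, with
$\theta\ge1$, only if
\begin{equation}\label{eq:law}
  \theta\,t^2\ge(p-1)/5 .
\end{equation}
Section~\ref{sec:upper} derives, for $s=1$, a method with $\bO(\eps)$ LOO and
residual whose $t$ is within a factor $\bO(\log n)$ of this bound.
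Section~\ref{sec:summary} draws the consequences, including a weaker bound at
fixed $\eps$, and Section~\ref{sec:concl} lists what remains open.

The scope of \eqref{eq:law} needs two comments. First, it concerns the
\emph{standard model}, in which nothing is known about a rounding error except
its size. Error-free transformations in IEEE arithmetic lie outside this model.
Second, a round is a dependent stage of the computation. Whether it needs global
communication depends on the data layout. Work on $n\times n$ matrices is free in
the sync count of \cite{CLMO}, whereas here it is charged.

Lower bounds that come from a stability requirement go back to Miller
\cite{Miller}; see also \cite{DDHK} for impossibility results in the standard
model. Mulmuley \cite{Mulmuley} proved depth bounds for exact arithmetic without
bit operations, a setting in which inversion is easy. Our round-by-round
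argument is patterned on the random restrictions of circuit complexity
\cite{FSS}. Testing polynomials on matrices of low rank, through monomials with
few variables, is an idea from polynomial identity testing \cite{SV,AF}. The
method of Section~\ref{sec:upper} uses Csanky's traces, Newton's iteration, and
shifted Cholesky QR \cite{FKNYY}. Its new part is the continuation in
Algorithm~\ref{alg:inv}.

Throughout, $\norm\cdot$ is the 2-norm, $\norm\cdot_F$ the Frobenius norm, and
$\norm\cdot_{\max}$ the largest modulus of an entry. We write
$\kappa(X)=\norm X/\smin(X)$. Bars mark computed quantities, and logarithms are
natural. The symbol $\bO(\eps)$ hides a fixed power of $mn$, while the constants
in counts of rounds are absolute. Overflow and underflow are ignored.

\section{An abstract framework for counting rounds}\label{sec:model}

The following definition grants kernels more accuracy than real ones have. This
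only strengthens the lower bound.

\begin{definition}\label{def:alg}
Let $0<\eps\le\frac15$ and $d\ge2$. An \emph{algorithm of degree $d$} starts with
the entries of $X$ and some real constants, stored exactly in round $0$. Every
later round has three stages.
\begin{enumerate}
\item \emph{Read.} Make any number of copies $x(1+\delta)$ of stored numbers $x$.
\item \emph{Evaluate.} Form exactly any number of values of the two types
\[
  F\cdot H^\alpha\qquad\text{and}\qquad x\pm x' .
\]
Here $F$ and $H$ are real polynomials of degree at most $d$ in the copies of this
round, $\alpha\in\{-1,-\frac12,\frac12\}$, and $x,x'$ are stored numbers.
\item \emph{Store.} Add $y(1+\delta)$ to the memory for each value $y$.
\end{enumerate}
Every copy and every stored value has its own $\delta\in[-\eps,\eps]$. If some
$H^\alpha$ is not a real number, the algorithm breaks down. The instructions of a
round, and the choice of stored numbers to be returned, may depend in any way on
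$m,n,\eps$, on random bits, and on the signs ($+$, $0$, $-$) of the numbers stored
so far. The \emph{size} $W\ge mn$ is a bound on the total number of copies and
stored numbers in a run.
\end{definition}

Under \emph{random rounding}, the $\delta$ are independent and uniform on
$[-\eps,\eps]$. We regard them as drawn in advance and indexed by round, stage,
and position. A guarantee for all admissible $\delta$ holds in particular under
random rounding.

\subsection{Methods covered by the framework}

A parallel step of scalar operations $+,-,\times,\div,\sqrt{\ }$ and comparisons
is one round of degree 2. Each result has relative error at most $4\eps$, so
every run is admissible in the standard model \cite[Section~2.2]{Higham} with
unit roundoff $4\eps$. The type $x\pm x'$ is included so that subtraction has
exact operands, as it does in that model. An inner product of any length is also
a single value of degree 2. Hence any batch of matrix products takes one round.

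Next let $V_j=[v_1,\dots,v_j]$ be the leading columns of a full-rank block
vector, and put
\[
  w_j=\det(V_{j-1}^TV_{j-1})\,v_j
      -V_{j-1}\operatorname{adj}(V_{j-1}^TV_{j-1})V_{j-1}^Tv_j,\qquad w_1=v_1 .
\]
The entries of $w_j$ have degree $2j-1$. The $j$th column of the orthogonal factor
is $w_j(w_j^Tw_j)^{-1/2}$, and the $(j,k)$ entry of the triangular factor is
$(w_j^Tv_k)(w_j^Tw_j)^{-1/2}$. So the QR factorization of $s$ columns takes one
round of degree $4s$, with $\bO(\eps)$ LOO and residual. The formulas by minors
give the same count for Cholesky factorizations and linear systems of order $s$.
Each BGS variant in \cite{CLMO,CM} is thus an algorithm of degree $4s$ with
$\bO(p)$ rounds.

\subsection{Accuracy requirements}

The lower bound asks very little of the output. We consider three tasks.
\begin{itemize}
\item \emph{Factorization.} Return $\bar Q\in\RR^{m\times n}$ and an upper
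triangular $\bar R$ with
\begin{equation}\label{eq:success}
  \norm{I-\bar Q^T\bar Q}\le\tfrac12,\qquad
  \norm{X-\bar Q\bar R}\le\tfrac14\smin(X).
\end{equation}
\item \emph{Basis} ($m>n$). Return $\bar Q$ such that \eqref{eq:success} holds
for some square $\bar R$, which need not be computed or triangular.
\item \emph{Inversion} ($m=n$). Return $\bar Y$ with
$\norm{\bar Y-X^{-1}}\le\frac12\norm{X^{-1}}$.
\end{itemize}
A breakdown counts as a failure. Suppose that under \eqref{eq:theta}, with
$\theta\ge1$, a method has residual $\bO(\eps)$ and LOO
$\bO(\eps)\kappa^\theta(X)$. Then it achieves \eqref{eq:success} once the constant
in \eqref{eq:theta} is enlarged.

\section{A lower bound on the number of rounds}\label{sec:lower}

Fix an algorithm of degree $d$ and size $W$ with at most $t\ge1$ rounds, and an
integer $J\ge1$ with $tJ\le n-2$. Then $n\ge3$ and $W\ge9$. Set
\begin{equation}\label{eq:params}
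  \gamma=W^{-4},\qquad K=(W^8/\eps)^d,\qquad r=K^{-1/J}W^{-16}.
\end{equation}
For a real matrix $C$, let
$\DD(C,\rho)=\{Z\in\CC^{m\times n}:\norm{Z-C}_{\max}<\rho\}$. Call $f$
\emph{$b$-steady} on such a polydisc if $f=ae^{h}$, where $a$ is a real constant,
possibly zero, and $h$ is holomorphic, real at real points, and satisfies
$|h|\le b$. A steady function has one sign at all real points, and it remains
steady on smaller polydiscs.

We will find a polydisc around a rank-deficient matrix on which every computed
number is steady. No correct output can be steady there. The construction takes
one step per round. Rounding errors keep a polynomial of steady functions from
cancelling by much more than $\eps^d$. On a polydisc smaller by a factor of about
$\eps^{d/J}$, the result therefore behaves like a polynomial of degree $J$. Such
a polynomial cannot be small on all matrices of rank $J$, so moving the center by
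a random matrix of that rank avoids its zeros. Each round thus uses up $J$ units
of rank and a factor $\eps^{d/J}$ of scale.

\subsection{The effect of one round}

We use two classical inequalities. Let $g$ be a real polynomial of degree at most
$j$ in $k$ variables, and let $M$ be the maximum of $|g|$ on $[-1,1]^k$. If a
measurable set $E$ occupies a fraction $\beta>0$ of this cube, then
$M\le(4k/\beta)^j\sup_E|g|$ \cite{BG}. Moreover, for $z\in\CC^k$,
\[
  |g(z)|\le M\max_i\bigl|z_i+(z_i^2-1)^{1/2}\bigr|^j,
\]
where each root is chosen to give the larger modulus \cite{Siciak}.

\begin{lemma}\label{lem:poly}
Let $g$ be as above, $j\ge1$, $a\ge1$, and let $\xi$ be uniform on $[-1,1]^k$. With
probability at least $1-\gamma$,
\[
  \max\{|g(z)|:z\in\CC^k,\ \norm z_{\max}\le a\}\le(12ka/\gamma)^j\,|g(\xi)| .
\]
\end{lemma}

\begin{proof}
By the second inequality, the left side is at most $(3a)^jM$. By the first, the
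set where $|g|<(\gamma/4k)^jM$ occupies at most a fraction $\gamma$ of the cube.
\end{proof}

The next lemma is the only place where rounding errors are used.

\begin{lemma}\label{lem:cancel}
Let $\DD=\DD(C,\rho)$, and let $f$ be one of
\[
  F\bigl(x_1(1+\eps\xi_1),\dots,x_k(1+\eps\xi_k)\bigr)
  \qquad\text{and}\qquad x_1(1+\eps\xi_1)\pm x_2 .
\]
Here the $x_i$ are fixed $\frac12$-steady functions on $\DD$, $F$ is a real
polynomial of degree at most $d$, $k\le W$, and the $\xi_i$ are independent and
uniform on $[-1,1]$. With probability at least $1-\gamma$,
\begin{equation}\label{eq:cancel}
  \sup_\DD|f|\le K|f(C)| .
\end{equation}
\end{lemma}

\begin{proof}
Write $x_i(Z)=x_i(C)e^{h_i(Z)}$ with $|h_i|\le1$. In the first case let $g(\xi)$
be the value $f(C)$, a real polynomial of degree at most $d$ in $\xi$. Then
$f(Z)=g(\zeta)$ with
\[
  \zeta_i=\bigl(e^{h_i(Z)}(1+\eps\xi_i)-1\bigr)/\eps,\qquad|\zeta_i|\le7/\eps .
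\]
Lemma~\ref{lem:poly} gives \eqref{eq:cancel} with the factor
$(84W^5/\eps)^d\le K$.

In the second case put $a=x_1(C)$, $b=\pm x_2(C)$, and
$g(\xi_1)=a(1+\eps\xi_1)+b$. Then
\[
  \max_{[-1,1]}|g|=|a+b|+\eps|a|\ge\eps\max(|a|,|b|),\qquad
  \sup_\DD|f|\le9\max(|a|,|b|).
\]
Lemma~\ref{lem:poly} gives the factor $108W^4/\eps\le K$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $f$ be holomorphic on $\DD(C,\rho)$ and real at real points. Assume that $f$
satisfies \eqref{eq:cancel} or is affine. Let $U\in\RR^{m\times J}$ and
$V\in\RR^{n\times J}$ have independent entries, uniform on $[-1,1]$, and put
\[
  C'=C+r\rho\,UV^T,\qquad\rho'=rW^{-19J}\rho .
\]
Then $\DD(C',\rho')\subset\DD(C,\rho)$, and with probability at least $1-\gamma$
the function $f$ is $\frac14$-steady on $\DD(C',\rho')$.
\end{lemma}

\begin{proof}
Normalize so that $C=0$ and $\rho=1$. Since $\norm{C'}_{\max}\le Jr$, we have
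\[
  \DD(C',r)\subset\DD(0,Wr)\subset\DD(0,\tfrac12).
\]
The case $f=0$ is trivial, so we also normalize $\sup|f|=1$. Let $f_J$ be the
Taylor polynomial of $f$ of degree $J$ at $0$. Let $\mu$ be the largest modulus of
a coefficient of $Z\mapsto f_J(rZ)$.

We first bound $f-f_J$ and $f_J$ on $\DD(0,Wr)$. Cauchy's estimate on lines
through $0$ shows that each homogeneous part of $f$ is bounded by 1 on
$\DD(0,1)$. If \eqref{eq:cancel} holds, then $\mu\ge|f(0)|\ge1/K$ and
$\sum_{j>J}(Wr)^j\le(Wr)^J=W^{-15J}/K$. If $f$ is affine, then $f=f_J$. In both
cases
\begin{equation}\label{eq:tail}
  |f-f_J|\le W^{-15J}\mu,\qquad|f_J|\le(1+mnW)^J\mu\le W^{3J}\mu
  \qquad\text{on }\DD(0,Wr).
\end{equation}

Next we bound $|f(C')|$ from below. The real polynomial $g(U,V)=f_J(rUV^T)$ has
degree at most $2J$ in $(m+n)J\le2W$ variables. A monomial that attains $\mu$
involves a set $S$ of at most $J$ entries. Every complex $Z$ supported on $S$ with
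$\norm Z_{\max}\le1$ can be written as
\[
  Z=\sum_{(i,j)\in S}(Z_{ij}e_i)e_j^T=UV^T,\qquad
  \norm U_{\max},\ \norm V_{\max}\le1 .
\]
Cauchy's estimate in the variables of $S$ therefore bounds $\mu$ by the maximum of
$|g|$ on the closed complex unit polydisc. By Lemma~\ref{lem:poly}, with
probability at least $1-\gamma$,
\[
  \mu\le(24W^5)^{2J}|f_J(C')|\le W^{14J}|f_J(C')| .
\]

In that event \eqref{eq:tail} gives $|f(C')|\ge\frac12W^{-14J}\mu$, and it gives
$|f|\le2W^{3J}\mu$ on $\DD(C',r)$. The Schwarz lemma on lines through $C'$ now
yields
\[
  \left|\frac{f(Z)}{f(C')}-1\right|\le8W^{17J}\frac{\rho'}r\le\frac8{W^2}<\frac15
  \qquad\text{for }Z\in\DD(C',\rho').
\]
The principal logarithm of $f/f(C')$ thus has modulus at most
$\log\frac54<\frac14$.
\end{proof}

\subsection{Induction over the rounds}

\begin{lemma}\label{lem:induction}
There are a real matrix $C$ of rank at most $n-1$ and a radius
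$\rho\ge\frac13K^{-t/J}W^{-35tJ}$ with the following properties. All matrices in
$\DD(C,\rho)$ have entries of modulus at most $\frac43$. With probability at least
$\frac9{10}$ over the random rounding and the random bits, either the algorithm
breaks down at every real point of $\DD(C,\rho)$, or each output entry agrees at
these points with a $\frac12$-steady function.
\end{lemma}

\begin{proof}
Let $C_0$ be the matrix of all ones and $\rho_0=\frac13$. Obtain $(C_k,\rho_k)$
from $(C_{k-1},\rho_{k-1})$ as in Lemma~\ref{lem:step}, with matrices $U_k,V_k$
independent of everything else. The polydiscs $\DD_k=\DD(C_k,\rho_k)$ are nested,
$C_t$ has rank at most $1+tJ\le n-1$, and $\rho_t$ obeys the stated bound.

For given $\delta$ and random bits, regard all numbers as functions of the input.
The induction hypothesis for $k$ has three parts:
\begin{itemize}
\item rounds $1,\dots,k$ have the same instructions at all real points of $\DD_k$;
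\item every number stored in rounds $0,\dots,k$ is $\frac12$-steady on $\DD_k$;
\item so is every sum or difference of two numbers stored before round $k$.
\end{itemize}
It holds for $k=0$, because $|\log(1+z)|\le\frac12$ for $|z|<\frac13$.

Assume it for $k-1$. All stored numbers have constant signs, so round $k$ has the
same instructions at all real points of $\DD_{k-1}$. Let $\mathcal F_k$ consist of
the polynomials $F,H$ of round $k$, evaluated at the copies, and of the functions
$x\pm x'$, where $x$ was stored in round $k-1$ and $x'$ is another stored number.
Each unordered pair is taken once. Call step $k$ \emph{good} if every member of
$\mathcal F_k$ is $\frac14$-steady on $\DD_k$.

After a good step, the sign of each $H$ is constant. Hence round $k$ either
breaks down at every real point of $\DD_k$, and we stop, or produces values
$F\cdot H^\alpha$ that are $\frac12$-steady. Sums and differences are covered by
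$\mathcal F_k$ or by the hypothesis, the case $x=x'$ being trivial. Storing
multiplies by a constant. The hypothesis therefore holds for $k$.

It remains to bound the probability of a bad step. Whether steps $1,\dots,k-1$ are
good does not depend on the $\delta$ of the store stage of round $k-1$, on later
$\delta$, or on $U_k,V_k$. Neither do the instructions of round $k$, since a factor
$1+\delta$ changes no sign. Conditionally on the earlier steps, these variables are
thus still independent and uniform. Consider a member of $\mathcal F_k$. For $F$ or
$H$, Lemma~\ref{lem:cancel} applies with the $\delta$ of the copies. For
$x\pm x'$ and $k\ge2$, it applies with the $\delta$ used to store $x$, on which
$x'$ does not depend. For $k=1$ the function $x\pm x'$ is affine. Together with
Lemma~\ref{lem:step}, this shows that each member fails to be $\frac14$-steady on
$\DD_k$ with conditional probability at most $2\gamma$.

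The families $\mathcal F_k$ of a run have at most $2W+W(W-1)\le2W^2$ members in
total. A bad step thus occurs with probability at most $4W^2\gamma<\frac1{10}$. By
averaging, this bound also holds for some fixed choice of all $U_k,V_k$. Take
$C=C_t$ and $\rho=\rho_t$ for that choice.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider an algorithm of degree $d$ and size $W$ with at most $t\ge1$ rounds, for
any of the three tasks of Section~\ref{sec:model}. Let $J\ge1$ be an integer with
$tJ\le n-2$. Then there is a full-rank $X\in\RR^{m\times n}$ with
\begin{equation}\label{eq:hard}
  \kappa(X)\le(W^8/\eps)^{td/J}\,W^{40tJ}
\end{equation}
on which the algorithm fails with probability at least $\frac25$ under random
rounding.
\end{theorem}

\begin{proof}
Take $C$ and $\rho$ from Lemma~\ref{lem:induction}. Write
$C=\sum_{i<n}\sigma_iu_iv_i^T$ with $\sigma_i\ge0$ and orthonormal bases
$u_1,\dots,u_m$ and $v_1,\dots,v_n$. Put $\eta=\rho W^{-3}$. Let $u'=u_{n+1}$ if
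$m>n$ and $u'=-u_n$ if $m=n$, and define
\[
  X_1=\sum_{i<n}(\sigma_i+\eta)u_iv_i^T+\eta u_nv_n^T,\qquad
  X_2=\sum_{i<n}(\sigma_i+\eta)u_iv_i^T+\eta u'v_n^T .
\]
Both matrices satisfy $\norm{X_j-C}_{\max}\le\eta$, $\smin(X_j)=\eta$, and
$\norm{X_j}\le\frac43\sqrt W$. So both satisfy \eqref{eq:hard}. We show that, in
the event of Lemma~\ref{lem:induction}, the algorithm fails on at least one of
them. One of the two then has failure probability at least $\frac9{20}$.

Suppose that it succeeds on both. For an output entry $ae^h$, the Schwarz lemma
gives $|h(X_j)-h(C)|\le W^{-3}$. The two values of the entry therefore have the
same sign and relative difference at most $3W^{-3}$. The two values $M_1,M_2$ of
any output matrix satisfy
\begin{equation}\label{eq:close}
  \norm{M_1-M_2}\le3W^{-3}\sqrt n\,\norm{M_1}\le\norm{M_1}/100 .
\end{equation}

\emph{Inversion.} We have $\norm{X_j^{-1}}=1/\eta$ and
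$\norm{X_1^{-1}-X_2^{-1}}=2/\eta$. Hence $\norm{\bar Y_1-\bar Y_2}\ge1/\eta$ and
$\norm{\bar Y_1}\le3/(2\eta)$, contrary to \eqref{eq:close}.

\emph{Factorization with $m=n$.} By \eqref{eq:success} and \eqref{eq:close},
$\norm{\bar Q_1-\bar Q_2}\le\frac1{50}<\smin(\bar Q_1)$. So $\det\bar Q_1$ and
$\det\bar Q_2$ have the same sign. The diagonals of $\bar R_1$ and $\bar R_2$ also
have the same signs. But $\det(\bar Q_j\bar R_j)$ has the sign of $\det X_j$, and
$\det X_2=-\det X_1$.

\emph{Basis or factorization with $m>n$.} Write
$\bar Q_j\bar R_j=X_j+\Delta_j$ with $\norm{\Delta_j}\le\eta/4$. The vector
$y=\bar R_1v_n/\eta$ satisfies $\norm{\bar Q_1y-u_n}\le\frac14$, so $\norm y\le2$.
For $z=\bar Q_2y$, \eqref{eq:close} gives $\norm{z-u_n}\le0.3$, and so
$u_n^Tz\ge0.7$. On the other hand, $X_2+\Delta_2$ has rank $n$ and hence the same
range as $\bar Q_2$. Thus $z=(X_2+\Delta_2)w$ with
$\norm w\le4\norm z/(3\eta)$. Since $u_n^TX_2=0$, we obtain
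$u_n^Tz=u_n^T\Delta_2w\le\norm z/3<0.5$, a contradiction.
\end{proof}

\section{Derivation of a stable method with $\bO(\sqrt n\log n)$ rounds}
\label{sec:upper}

The lower bound suggests what a fast method should do in one stage. It should
resolve about $J$ singular values, spread over a range of about $\eps^{-1/J}$, with
a polynomial of degree $J$. We first build an inversion routine on this plan and
then use it inside shifted Cholesky QR.

In this section $n\ge2$, the degree is $d=2$, and the rounding errors are
arbitrary. We use only the usual error bounds for sums and products
\cite[Chapter~3]{Higham}, so the analysis also holds when inner products are
evaluated by scalar operations. We assume
\begin{equation}\label{eq:small}
  \eps\le(mn)^{-c_0}
\end{equation}
for a sufficiently large absolute constant $c_0$. A fixed power of $mn$ can then be
absorbed into any fixed positive power of $1/\eps$, and we do so without comment.
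Symmetric matrices are stored by their upper triangles.

We will use Newton's step $Y'=Y+Y(I-MY)$ for inverting a matrix $M$. If
$\norm{I-MY}\le1$, then $\norm Y\le2\norm{M^{-1}}$, and the rounding error in $Y'$ is
$\bO(\eps)(\norm Y+\norm M\norm Y^2)$. Hence
\begin{equation}\label{eq:newton}
  \norm{I-M\bar Y'}\le\norm{I-MY}^2+\bO(\eps)\kappa^2(M).
\end{equation}

\subsection{A truncated Cramer's rule}

For a symmetric $B$ of order at most $n$, write
\[
  \det(I+wB)=\sum_jd_jw^j,\qquad\operatorname{adj}(I+wB)=\sum_jN_jw^j .
\]
As formal power series,
\begin{equation}\label{eq:series}
  \sum_jd_jw^j=\exp\Bigl(-\sum_{i\ge1}\frac{\operatorname{tr}((-B)^i)}i\,w^i\Bigr),
  \qquad\sum_jN_jw^j=\Bigl(\sum_jd_jw^j\Bigr)\sum_{i\ge0}(-wB)^i .
\end{equation}
We work modulo $w^{J+1}$ and form the powers of $B$, and those of the exponent, by
doubling. This gives, in $\bO(\log J)$ rounds, the approximation
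\[
  Y_J(z)=\Bigl(\sum_{j\le J}N_jz^j\Bigr)\Big/\Bigl(\sum_{j\le J}d_jz^j\Bigr)
\]
to $(I+zB)^{-1}$. Put $q_J=\eps^{-1/(2J)}$.

\begin{lemma}\label{lem:cramer}
There is an absolute constant $c_1\ge1$ such that the following holds with
$\nu=n^{c_1}$. Let $32\le J\le64n$, $\nu^J\le\eps^{-1/8}$, and $0\le z\le q_J$.
Assume that $\norm B\le1$, that the eigenvalues of $zB$ are at least $-1/(2n)$, and
that at most $J/3$ eigenvalues of $B$ exceed $2q_J^{-3}$ in modulus. Then
\[
  \norm{\bar Y_J(z)-(I+zB)^{-1}}\le13\,\eps^{3/8}.
\]
\end{lemma}

\begin{proof}
Write $q=q_J$, so that $q\ge\nu^4$ and $q^J=\eps^{-1/2}$. The number $d_j$ and each
eigenvalue of $N_j$ are sums of at most $n^j$ products of $j$ eigenvalues of $B$,
with distinct indices. For $j>J$ each product has modulus at most
$(2q^{-3})^{j-J/3}$. Truncation therefore changes the determinant and the adjugate
by at most
\[
  q^J\sum_{j>J}(2n/q^2)^j\le(2n)^J\eps^{1/2}.
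\]

The two truncated sums are computed from $B$ without division. When they are
expanded, every term carries $n^{\bO(1)}$ factors $1+\delta$. Replace the entries
of $B$ by 1 and all minus signs by plus signs. The first series in
\eqref{eq:series}, and each entry of the second, is then bounded coefficientwise by
$(1-nw)^{-2}$. So the rounding errors are at most
$n^{\bO(1)}\eps(nq)^J=n^{J+\bO(1)}\eps^{1/2}$.

For a suitable $c_1$, the total error in each sum is at most
$\nu^J\eps^{1/2}\le\eps^{3/8}$. Since $\det(I+zB)\ge\frac12$ and
$\norm{(I+zB)^{-1}}\le2$, the quotient has error at most
$12\eps^{3/8}+\bO(\eps)$.
\end{proof}

\subsection{Inversion by continuation}

For $q\ge1$ let $\phi_q(x)=qx/(1+(q-1)x)$. These maps take $[0,1]$ to itself and
satisfy $\phi_q\circ\phi_{q'}=\phi_{qq'}$. In the coordinate
$\operatorname{logit}x=\log(x/(1-x))$, the map $\phi_q$ is a shift by $\log q$. If
$G$ is symmetric with spectrum in $[\lambda,1]$, then
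$P_0=(G-\lambda I)/(1-\lambda)$ has spectrum in $[0,1]$, and
\begin{equation}\label{eq:Ginv}
  G^{-1}=\lambda^{-1}\bigl(I-(1-\lambda)\phi_{1/\lambda}(P_0)\bigr).
\end{equation}
We reach $\phi_{1/\lambda}$ in several steps. Multiplying the numerator and the
denominator of $\phi_q$ by $1-(1-1/q)x$ gives
\begin{equation}\label{eq:mobius}
  \phi_q(P)=P\bigl(qI-(q-1)P\bigr)(I+zB)^{-1},\qquad
  B=P-P^2,\quad z=(q-1)^2/q .
\end{equation}
The advantage of this form is that $B$ is small both on the eigenvalues that are
still near 0 and on those that are already near 1. Only the eigenvalues in transit
count in Lemma~\ref{lem:cramer}.

Let $J_*$ be the largest power of two that is at most
$\min\{64n,\ \log(1/\eps)/(8\log\nu)\}$. By \eqref{eq:small}, $J_*\ge32$.
Algorithm~\ref{alg:inv} tries all step lengths at once and takes the longest that
passes a residual test.

\begin{algorithm}[ht]
\caption{$Y=\texttt{Inv}(G,\lambda)$}\label{alg:inv}
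\begin{algorithmic}[1]
\State $P=(G-\lambda I)/(1-\lambda)$, \ $a=1$
\While{$a<1/\lambda$}
  \State $B=P-P^2$
  \For{$J=32,64,\dots,J_*$ in parallel}
    \State $q=\min\{q_J,1/(a\lambda)\}$, \ $z=(q-1)^2/q$, \ $Y=Y_J(z)$
    \State accept $J$ if the denominator of $Y$ is nonzero and
           $\norm{I-(I+zB)Y}_F\le\eps^{1/4}$
  \EndFor
  \State keep $q,z,Y$ from the smallest accepted $J$
  \State if there is none, keep $q,z$ from $J=J_*$ and get $Y$ by Newton steps from
         $I/(1+z)$ \label{line:fallback}
  \State $P=P(qI-(q-1)P)Y$, \ $a=aq$
\EndWhile
\State $Y=(I-(1-\lambda)P)/\lambda$, followed by three Newton steps for $G$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:inv}
Let $G$ be symmetric of order at most $n$ with spectrum in $[\lambda,1]$, where
$\eps^{1/40}\le\lambda\le\frac12$. Put $\beta=\log\lambda/\log\eps$. With
$\bO(\log n)$ Newton steps in line~\ref{line:fallback}, Algorithm~\ref{alg:inv}
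returns $\bar Y$ with $\norm{\bar Y-G^{-1}}\le\bO(\eps)\lambda^{-3}$. It uses
$n^{\bO(1)}$ operations and
\[
  \bO\bigl(\log n+\min\{\sqrt{\beta n}\,\log n,\ \log(1/\lambda)\}\bigr)
\]
rounds.
\end{lemma}

\begin{proof}
\emph{Accuracy.} Label each iteration by its $J$. All iterations but the last have
$q=q_J\ge q_{J_*}$, so there are at most $1+2\beta J_*\le5n$ of them. Always
$q\le\eps^{-1/64}$. Let $P=\phi_a(P_0)$ be the exact counterpart of $\bar P$. We
show by induction that
\[
  e:=\norm{\bar P-P}\le\eps^{1/5}.
\]
Initially $e=\bO(\eps)$. If the bound holds at the start of an iteration, then
$\norm{\bar B-(P-P^2)}\le4\eps^{1/5}\le q_J^{-3}$ for every $J$ tried. Also
$\norm{\bar B}\le1$, and the eigenvalues of $z\bar B$ are at least $-1/(2n)$. Since
$x(1-x)\le\exp(-|\operatorname{logit}x|)$, Weyl's inequality and
Lemma~\ref{lem:cramer} show that
\begin{equation}\label{eq:accept}
  J\text{ is accepted if at most }J/3\text{ eigenvalues }x\text{ of }P
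  \text{ have }|\operatorname{logit}x|\le3\log q_J .
\end{equation}

Line~\ref{line:fallback} is therefore used only when $J_*<3n$. By the definition of
$J_*$, we then have $J_*>\log(1/\eps)/(16\log\nu)$. This gives $z\le\nu^8$ and
$\log(1/\eps)\le48n\log\nu$. The initial residual of the Newton iteration is at most
$1-1/(2+2z)$. By \eqref{eq:newton}, it falls below $\eps^{1/4}$ after
$\bO(\log\nu+\log\log(1/\eps))=\bO(\log n)$ steps.

For an accepted $J$, the true residual $\omega$ satisfies
$\omega\le2\eps^{1/4}+\bO(\eps)q\norm{\bar Y}$ and $\norm{\bar Y}\le2(1+\omega)$. So
$\omega\le3\eps^{1/4}$ in every case. By \eqref{eq:mobius}, the new $\bar P$ differs
from $\phi_q(\bar P)$ by at most $n^{\bO(1)}q\eps^{1/4}\le\eps^{0.23}$. Moreover,
\[
  \phi_q(\bar P)-\phi_q(P)
  =q\,\bigl(I+(q-1)\bar P\bigr)^{-1}(\bar P-P)\bigl(I+(q-1)P\bigr)^{-1}.
\]
The new error is thus at most $qe/(1-qe)+\eps^{0.23}$. The factors $q$ multiply to
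at most $1/\lambda$. The factors $1/(1-qe)$ multiply to at most 2, because
$qe\le1/(10n)$. The error is therefore at most
$12n\eps^{0.23}/\lambda\le\eps^{1/5}$, which completes the induction.

By \eqref{eq:Ginv}, $\norm{I-G\bar Y}\le2\eps^{1/5}/\lambda\le\eps^{1/6}$ after the
loop. Three Newton steps reduce this to $\bO(\eps)\lambda^{-2}$, and the error bound
follows.

\emph{Cost.} Let $k_J$ be the number of iterations with label $J$, not counting the
last one. Each of them shifts all logits by $\log q_J$, and the total shift is
$\log(1/\lambda)$. Hence $k_J\le2\beta J$.

If $J\ge64$, then $J/2$ was rejected in each of these iterations. By
\eqref{eq:accept}, more than $J/6$ eigenvalues of $P$ then had logit in
$[-6\log q_J,\,6\log q_J]$. Logits never decrease, so a given eigenvalue lies in this
interval at the start of at most 13 such iterations. Hence $k_J\le78n/J$. Summing
over powers of two bounds the number of iterations by
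\[
  1+64\beta+\sum_{64\le J\le J_*}\min\{2\beta J,\ 78n/J\}
  =\bO\bigl(1+\min\{\sqrt{\beta n},\ \beta J_*\}\bigr).
\]
Each iteration takes $\bO(\log n)$ rounds and $n^{\bO(1)}$ operations, and
$\beta J_*\le\log(1/\lambda)/\log n$.
\end{proof}

\subsection{Loss of orthogonality and residual}

Algorithm~\ref{alg:pass} is one pass of shifted Cholesky QR \cite{FKNYY}. The
Cholesky factorization is replaced by $n$ simultaneous inversions, and the
triangular solve by a product followed by one step of refinement.

\begin{algorithm}[ht]
\caption{$[V',R]=\texttt{Pass}(V,\sigma,\lambda)$}\label{alg:pass}
\begin{algorithmic}[1]
\State $A=V^TV+\sigma I$, \ $T=0$
\For{$j=1,\dots,n$ in parallel}
  \State $g=$ last column of $\frac18\,\texttt{Inv}(\frac18A_{1:j,1:j},\lambda)$
  \State $T_{1:j,j}=g/\sqrt{g_j}$
\EndFor
\State $R=$ upper triangle of $T^TA$
\State $Z=VT$, \ $V'=Z+(V-ZR)T$
\end{algorithmic}
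\end{algorithm}

\begin{lemma}\label{lem:pass}
Let $\norm V\le2$, $0\le\sigma\le1$, and $\lambda\ge\eps^{1/40}$. Assume that the
eigenvalues of $A=V^TV+\sigma I$ are at least $16\lambda$. Then $\bar R$ is
nonsingular, $\norm{\bar V'}\le2$, $\norm{\bar R}\le3$, and
\begin{equation}\label{eq:pass}
  \norm{V-\bar V'\bar R}\le\bO(\eps),\qquad
  \norm{\bar R^T\bar R-A}\le\bO(\eps)\lambda^{-4}.
\end{equation}
If in addition $\sigma>0$ and $\smin(V)\ge2\norm{V-\bar V'\bar R}$, then
\begin{equation}\label{eq:gain}
  \smin(\bar V')\ge\tfrac14\min\{1,\ \smin(V)/\sqrt\sigma\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $R$ be the exact Cholesky factor of $A$ and $T=R^{-1}$. The last column of
$(A_{1:j,1:j})^{-1}$ is $g=T_{jj}T_{1:j,j}$, and $T^TA=R$. So in exact arithmetic
the algorithm produces these $T$ and $R$. We have $g_j\ge\frac15$ and
$\norm g,\norm T\le1/\lambda$.

The computed arguments of \texttt{Inv} have spectrum in $[\lambda,1]$, so
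Lemma~\ref{lem:inv} gives $\norm{\bar g-g}\le\bO(\eps)\lambda^{-3}$. It follows that
\[
  \norm{\bar T-T}+\norm{\bar R-R}\le\bO(\eps)\lambda^{-4},\qquad
  \norm{I-\bar T\bar R}\le\bO(\eps)\lambda^{-5}.
\]
This proves the claims about $\bar R$.

Since $\norm{VT}\le1$, we have $\norm{\bar Z}\le\frac32$. The matrix
$E=V-\bar Z\bar R$ has norm $\bO(\eps)\lambda^{-5}$ and is computed with error
$\bO(\eps)$. Hence $\bar V'=\bar Z+\bar E\bar T+\bO(\eps)$ has norm at most 2, and
\[
  V-\bar V'\bar R=(E-\bar E)+\bar E(I-\bar T\bar R)+\bO(\eps).
\]
The middle term is $\bO(\eps)^2\lambda^{-10}$, which is at most $\eps$. This proves
\eqref{eq:pass}.

For \eqref{eq:gain}, take any vector $v$. Then
$\norm{\bar V'\bar Rv}\ge\frac12\norm{Vv}$, while
$\norm{\bar Rv}^2\le2v^TAv\le4\max\{\norm{Vv}^2,\sigma\norm v^2\}$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ with the following property. For all
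$m\ge n\ge2$, $\theta\ge1$, and $\eps\le(mn)^{-c}$, there is a deterministic
algorithm of degree 2 and size $(mn)^{\bO(1)}$ with
\[
  t=\bO\bigl((1+\sqrt{n/\theta}\,)\log n\bigr)
\]
rounds that computes $\bar Q$ and an upper triangular $\bar R$. If
$(mn)^c\eps\,\kappa^\theta(X)\le1$, then, for all admissible rounding errors,
\[
  \norm{X-\bar Q\bar R}\le\bO(\eps)\norm X,\qquad
  \norm{I-\bar Q^T\bar Q}\le\bO(\eps).
\]
\end{theorem}

\begin{proof}
Take $c\ge c_0$ and put
\[
  \kappa_0=\bigl((mn)^c\eps\bigr)^{-1/\theta},\qquad\kappa_1=4\sqrt n\,\kappa_0,\qquad
  \sigma=\kappa_1^{-1/50}/16,\qquad\lambda=\sigma/16 .
\]
We have $1/\kappa_1\ge(mn)^c\eps/(4\sqrt n)$. For large $c$, this is at least twice
the first bound in \eqref{eq:pass}, and it implies $\lambda\ge\eps^{1/40}$.

Let $V_0$ be the computed value of $X/\norm X_F$. Then $\norm{V_0}\le2$ and
$\smin(V_0)\ge1/\kappa_1$. For $k=1,\dots,100$, compute
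$[V_k,R_k]=\texttt{Pass}(V_{k-1},\sigma,\lambda)$. By \eqref{eq:gain} and induction,
\[
  \smin(V_k)\ge\min\{\tfrac14,\ \kappa_1^{k/100-1}\}.
\]
In particular $\smin(V_{100})\ge\frac14$. Finish with
$[\bar Q,R_{101}]=\texttt{Pass}(V_{100},0,\frac1{256})$. In this pass both bounds in
\eqref{eq:pass} are $\bO(\eps)$ and $\norm{R_{101}^{-1}}\le5$, so the LOO is
$\bO(\eps)$. Let $\bar R$ be the computed product $\norm X_FR_{101}\cdots R_1$. The
number of factors is fixed and each $R_k$ has norm at most 3, so \eqref{eq:pass} gives
the residual bound.

The inversions in a pass share their rounds, and every call has
$\log(1/\lambda)=\bO(\log(n\kappa_0))$. If $\kappa_0\ge n$, then $\beta=\bO(1/\theta)$
in Lemma~\ref{lem:inv}. Otherwise $\log(1/\lambda)=\bO(\log n)$. In either case that
lemma gives the stated number of rounds.
\end{proof}

The constants in this construction are large. Its purpose is to locate the true
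order of growth, and we do not propose it for practical use.

\section{Summary and consequences of bounds}\label{sec:summary}

We now express Theorem~\ref{thm:lower} in terms of $\theta$. An algorithm is said to
\emph{solve} an input if it succeeds with probability greater than $\frac35$ under
random rounding. The first two corollaries apply to each of the three tasks.

\begin{corollary}\label{cor:law}
Fix $m,n,d$, a number of rounds $t\ge1$, and constants $\theta\ge1$ and $c>0$. Suppose
that for every sufficiently small $\eps$ some algorithm of degree $d$ with at most $t$
rounds solves every $X$ with $c\,\eps\kappa^\theta(X)\le1$. Suppose also that its size
satisfies $\log W=o(\log(1/\eps))$. Then
\[
  \theta d\,t^2+t\ge n-1 .
\]
In particular, $\theta t^2\ge(p-1)/5$ for $d=4s$ and $n=ps$, and
$\theta t^2\ge(n-1)/3$ for $d=2$.
\end{corollary}

\begin{proof}
We may assume $t\le n-2$. Take $J=\lfloor(n-2)/t\rfloor$, so that $tJ\ge n-1-t$. The
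matrix of Theorem~\ref{thm:lower} has $\kappa(X)\le\eps^{-td/J-o(1)}$. It is not
solved, so $c\,\eps\kappa^\theta(X)>1$. Letting $\eps\to0$ gives $\theta td\ge J$. Now
multiply by $t$. The special cases follow from $t\le\theta t^2$.
\end{proof}

The constant $c$ and the size may depend arbitrarily on $m$ and $n$. So neither an
exponential constant in the error bound nor exponentially many processors can
circumvent \eqref{eq:law}. At a fixed precision we obtain the following.

\begin{corollary}\label{cor:fixed}
Let $\theta\ge1$ and $\kappa_0=\eps^{-1/\theta}$. If an algorithm of degree $d$ and size
$W$ with at most $t\ge1$ rounds solves every $X$ with $\kappa(X)\le\kappa_0$, then
\[
  \theta d\,t^2\ge\min\Bigl\{\frac{n-2}3,\ \frac{\log\kappa_0}{248\log W}\Bigr\}.
\]
\end{corollary}

\begin{proof}
Assume $3\theta dt^2\le n-2$ and take $J=\lceil2\theta dt\rceil\le3\theta dt$. The right
side of \eqref{eq:hard} is at most $\kappa_0^{1/2}W^{124\theta dt^2}$, and it must
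exceed $\kappa_0$.
\end{proof}

For fixed $\theta$ and polynomial size, the bound of order $\sqrt{n/d}$ thus applies
once the precision reaches a constant multiple of $n\log(mn)$ bits. With these
constants, Corollary~\ref{cor:fixed} says nothing about double precision. The results
determine which error bounds of the form \eqref{eq:theta} can hold for all $\eps$.

\begin{corollary}\label{cor:depth}
Consider parallel algorithms made of scalar operations $+,-,\times,\div,\sqrt{\ }$ and
comparisons in the standard model, with depth and operation count bounded independently
of $\eps$. Require a QR factorization with $\bO(\eps)$ residual and LOO for all
$n\times n$ matrices with $\bO(\eps)\kappa(X)\le\frac12$. The least possible depth lies
between $\sqrt{(n-1)/3}$ and $\bO(\sqrt n\log^2n)$.
\end{corollary}

\begin{proof}
The lower bound is Corollary~\ref{cor:law} with $d=2$ and $\theta=1$. For the upper
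bound, evaluate the inner products of Theorem~\ref{thm:upper} by binary trees.
\end{proof}

Table~\ref{tab:summary} collects the results. Its first row is
Algorithm~\ref{alg:pass} with $\sigma=0$ and Csanky's algorithm in place of
\texttt{Inv}. The gap between that row and the last is due to rounding alone.

\begin{table}[ht]
\centering
\caption{Rounds for a QR factorization with $n=ps$ columns, at a cost independent of
$\eps$.}\label{tab:summary}
\smallskip
\begin{tabular}{l|c|c|c}\hline
Method & Degree & Exponent in \eqref{eq:theta} & Rounds\\\hline
Exact arithmetic \cite{Csanky} & 2 & no rounding & $\bO(\log n)$\\
BGS variants of \cite{CLMO,CM} & $4s$ & 1, 2, or 3 & $\bO(p)$\\
Any algorithm (Corollary~\ref{cor:law}) & $4s$ & $\theta$ & $\ge\sqrt{(p-1)/(5\theta)}$\\
Theorem~\ref{thm:upper} & 2 & $\theta$ & $\bO((1+\sqrt{n/\theta})\log n)$\\
Any algorithm (Corollary~\ref{cor:law}) & 2 & $\theta$ & $\ge\sqrt{(n-1)/(3\theta)}$\\\hline
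\end{tabular}
\end{table}

Three further consequences hold for scalar algorithms in the standard model whose cost
is independent of $\eps$. First, polylogarithmic depth forces $\theta\ge n^{1-o(1)}$.
This rules out not only backward stability but also the weaker logarithmic stability of
\cite{DDH} for the inversion of general matrices. Second, $n$ simultaneous calls of a
backward stable solver for general linear systems perform the inversion task with
$\theta=1$. Such a solver therefore has depth at least $\sqrt{(n-1)/3}$. Third, a method
that computes internally with unit roundoff $\eps^k$ and accepts all matrices with
$\bO(\eps)\kappa\le\frac12$ has exponent $k$ relative to its own roundoff. So $k$-fold
precision lowers the bound only by a factor $\sqrt k$.

\section{Conclusions}\label{sec:concl}

In the standard rounding model, the exponent $\theta$ in a stability condition and the
number $t$ of dependent stages cannot both be small. For algorithms whose cost does not
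grow with the precision and whose factorization kernels handle $s$ columns,
$\theta t^2$ is at least a constant multiple of the number of blocks. For $s=1$ we
matched the resulting bound on $t$ up to a logarithmic factor, with residual and LOO of
order $\eps$. Stable orthogonalization is thus far more sequential than exact
orthogonalization, though less so than the classical methods suggest.

Two gaps remain. For large $s$ and $\theta=1$, the lower bound has order $\sqrt p$,
while the upper bounds in Table~\ref{tab:summary} give $\min\{p,\sqrt n\log n\}$. At
moderate precision, Corollary~\ref{cor:fixed} gives a bound of order
$\sqrt{\log\kappa_0/\log W}$ for fixed $\theta$ and $d$, while Newton's iteration
needs on the order of $\log\kappa_0$ rounds. A version of Lemma~\ref{lem:step} that loses only
a fixed power of $W$ in the radius would close the second gap up to a factor $\log W$.

\end{document}
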